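\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\yh}{\hat{\y}(\x)}
\newcommand{\ys}{\y^{*}(\x)}

\begin{document}

\title{A short proof of joint mode consistency for logistic classifier chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logistic classifier chain predicts a vector of $K_n$ binary labels by the mode of a product of logistic models fitted to $n$ observations. Teisseyre (2016) showed that, under a margin condition, a moment condition and an eigenvalue condition, the estimated mode is consistent if $K_n$ is monotone and $K_n^4\log(K_n)/n\to0$. We give a short, self-contained proof of this theorem. It rests on the observation that a product of logistic functions changes by no more than the largest change in its arguments, however many factors it has. Markov's inequality is then the only probability bound needed. The proof requires only $K_n^3/n\to0$, treats bounded and unbounded $K_n$ together, and avoids a step of the original argument that can fail when $K_n$ grows slowly.

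\medskip\noindent
\textbf{Keywords:} classifier chains, logistic regression, joint mode estimation, asymptotic consistency
\end{abstract}

\section{Introduction}

In multi-label classification an object with features $\x\in\mathbb R^p$ may belong to several of $K$ categories at once, and its memberships are recorded in a vector $\y\in\{0,1\}^K$. The prediction most likely to be entirely correct is the mode of the joint distribution $P(\y|\x)$. Classifier chains \citep{Read2011,Dembczynski2010} estimate this distribution by writing
\[
P(\y|\x)=\prod_{k=1}^{K}P(y_k|\x,y_1,\ldots,y_{k-1})
\]
and fitting a binary model to each factor. See \citet{Read2021} for a survey, and \citet{Liu2015} and \citet{Moura2018} for generalization bounds.

For logistic factors, the main theorem of \citet{Teisseyre2016} says that the estimated mode equals the true one with probability tending to $1$, even if $K$ grows with the sample size. The original proof is the only one we know of. It bounds the error of the product by the sum of the errors of its factors, and then estimates every parameter vector to within a multiple of $K^{-3/2}$. It uses five lemmas. Three of them are taken from other papers, including an exponential inequality for the norm of the score.

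In this paper we give a proof with one elementary lemma. The lemma replaces the sum of the errors by a maximum, so that accuracy $o(K^{-1/2})$ is enough. This accuracy follows from computing two expectations. No exponential inequality and no bound on the largest feature vector are needed.

Several ingredients are borrowed. As in \citet{Teisseyre2016}, we localize the estimators by concavity and then use the margin. Such localization is classical \citep{Fahrmeir1985,Hjort1993}; see \citet{Chardon2024} for a recent finite-sample treatment. Bounding a score of growing dimension through its second moment is also standard \citep[e.g.][]{Fan2004}. Our comparison of logistic weights is the scalar form of the self-concordance property of \citet{Bach2010}, and a matrix version appears in the original proof. Truncation is a familiar way to bound the curvature of a likelihood from below \citep[e.g.][]{Negahban2012}. The closest relative of our lemma that we know is the bound of \citet{Wydmuch2018} for probabilistic label trees, which controls the error of a product by a weighted sum of errors along a path. None of these results is invoked in the proof.

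Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the results and compares them with the original ones. Section~\ref{sec:concl} concludes, and the proofs are given in Section~\ref{sec:proofs}.

\section{Logistic classifier chain (LCC) model}
\label{sec:model}

Let $\sigma(t)=1/(1+e^{-t})$. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. For $\x\in\mathbb R^p$ and $\y\in\{0,1\}^{K_n}$ put $\z_k=(\x',y_1,\ldots,y_{k-1})'$. Since the labels are binary,
\begin{equation}
\label{eq:z}
\|\z_k\|^2\le\|\x\|^2+K_n .
\end{equation}
The LCC model states that $P(y_k=1|\z_k)=\sigma(\z_k'\theta_k)$ for $k=1,\ldots,K_n$, with unknown $\theta_k\in\mathbb R^{p+k-1}$. As $1-\sigma(t)=\sigma(-t)$, this means that
\begin{equation}
\label{eq:joint}
P(\y|\x)=\prod_{k=1}^{K_n}\sigma\big((2y_k-1)\,\z_k'\theta_k\big).
\end{equation}

The training examples $(\x^{(i)},\y^{(i)})$, $i=1,\ldots,n$, are independent and identically distributed draws from this model. The number of labels may depend on $n$, whereas $p$ and the distribution of the features do not. Let $\z_k^{(i)}$ be the vector $\z_k$ of the $i$-th example. The $k$-th model has log-likelihood
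\[
l_k(\gamma)=\sum_{i=1}^n\log\sigma\big((2y_k^{(i)}-1)\,\z_k^{(i)\prime}\gamma\big).
\]
Let $\hat\theta_k$ be a maximizer of $l_k$, with $\hat\theta_k=0$ if there is none. Substituting $\hat\theta_k$ for $\theta_k$ in \eqref{eq:joint} gives the estimate $\hat P(\y|\x)$.

\section{Consistency of the joint mode estimation}
\label{sec:main}

Write $\ys$ and $\yh$ for the modes of $P(\cdot|\x)$ and $\hat P(\cdot|\x)$, with ties broken arbitrarily. Put $v(t)=\sigma(t)(1-\sigma(t))$. The gradient of $l_k$ at $\theta_k$ (the score) and its negative Hessian at $\gamma$ are
\[
s_k=\sum_{i=1}^n\big[y_k^{(i)}-\sigma(\z_k^{(i)\prime}\theta_k)\big]\z_k^{(i)},
\qquad
H_k(\gamma)=\sum_{i=1}^n v(\z_k^{(i)\prime}\gamma)\,\z_k^{(i)}\z_k^{(i)\prime}.
\]
Each term of $H_k(\gamma)$ is positive semidefinite, so $l_k$ is concave.

We pass from the single models to the whole chain by the following inequality, proved in Section~\ref{sec:aux}.

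\begin{Lemma}
\label{lem}
For every $K\ge1$ and all real $a_1,\ldots,a_K,b_1,\ldots,b_K$,
\[
\Big|\prod_{k=1}^K\sigma(a_k)-\prod_{k=1}^K\sigma(b_k)\Big|\le\max_{1\le k\le K}|a_k-b_k| .
\]
\end{Lemma}

The main result is proved in Section~\ref{sec:pfthm}.

\begin{Theorem}
\label{thm}
Fix $\x\in\mathbb R^p$ and suppose that:
\begin{enumerate}
\item for some $\epsilon>0$ not depending on $n$, $P(\ys|\x)>P(\y|\x)+\epsilon$ whenever $\y\ne\ys$;
\item $m:=E\|\x^{(1)}\|^2<\infty$;
\item $K_n^3/n\to0$;
\item for some $c_1>0$, the smallest eigenvalues satisfy
\[
P\Big[\min_{1\le k\le K_n}\lambda_{\min}[H_k(\theta_k)/n]\ge c_1\Big]\to1 .
\]
\end{enumerate}
Then $P[\yh=\ys]\to1$ as $n\to\infty$.
\end{Theorem}

Assumptions 1, 2 and 4 are those of Theorem 1 in \citet{Teisseyre2016}. The third assumption there is that $K_n$ is monotone and $K_n^4\log(K_n)/n\to0$. It implies ours, because $K^3\le K^4\le1+2K^4\log K$ for every integer $K\ge1$. Thus Theorem~\ref{thm} contains the original theorem.

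The two proofs use assumption 2 differently. The original one, written for $K_n\to\infty$, compares the Hessian weights of all observations at once. For this it asserts that $K_n^{-3}\max_{i\le n}\|\x^{(i)}\|^2\to0$ in probability. The moment and growth conditions do not imply this: for a normally distributed feature the maximum is of order $\log n$, while $K_n$ may be of order $\log\log n$. We drop the large observations from the Hessian instead, which can only decrease it.

The proof also gives a rate for the stacked estimator $\hat\theta=(\hat\theta_1',\ldots,\hat\theta_{K_n}')'$ of $\theta=(\theta_1',\ldots,\theta_{K_n}')'$; see Section~\ref{sec:pfcor1}. The second assertion below contains Corollary 1 of \citet{Teisseyre2016}.

\begin{Corollary}
\label{cor1}
Under assumptions 2--4, $\|\hat\theta-\theta\|=O_P(K_n/\sqrt n)$. If moreover $K_n^4/n\to0$, then $K_n\|\hat\theta-\theta\|\to0$ in probability.
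\end{Corollary}

Theorem~\ref{thm} needs no exponential inequality. If one is used, the same argument allows more labels; see Section~\ref{sec:pfcor2}.

\begin{Corollary}
\label{cor2}
Theorem~\ref{thm} remains true with assumption 3 replaced by $K_n^2\log(K_n)/n\to0$.
\end{Corollary}

\section{Conclusions}
\label{sec:concl}

In a logistic chain, the error in the probability of a label vector is at most the largest error in a linear predictor. Consistency of the joint mode therefore needs only rough estimates of the parameters, and second moments provide them. This gives a shorter proof of Teisseyre's theorem under a weaker condition on the number of labels. We do not claim that the growth conditions obtained here are optimal.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm}}
\label{sec:pfthm}

Write $K=K_n$ and $r=n^{-1/6}$. Assumption 3 says that $Kr^2\to0$, and we take $n$ so large that $Kr^2\le1$. With $\I$ denoting an indicator, put
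\[
S=\max_{1\le k\le K}\|s_k\|,
\qquad
T=\sum_{i=1}^n\|\x^{(i)}\|^2\,\I\big[\|\x^{(i)}\|>1/r\big].
\]

\medskip\noindent\emph{Step 1: two expectations.}
The terms of $s_k$ are independent, have mean zero, and have norms at most $\|\z_k^{(i)}\|$. Hence, by \eqref{eq:z} and $K=o(n^{1/3})$,
\begin{equation}
\label{eq:score}
ES^2\le\sum_{k=1}^KE\|s_k\|^2\le nK(m+K)=o(n^2r^2).
\end{equation}
Also $ET=o(n)$, by assumption 2 and dominated convergence. By Markov's inequality and assumption 4, the event
\[
A_n=\Big\{S<c_1nr/20,\quad T\le c_1n/2,\quad \min_k\lambda_{\min}[H_k(\theta_k)]\ge c_1n\Big\}
\]
has probability tending to $1$. The rest of the proof is deterministic and takes place on $A_n$.

\medskip\noindent\emph{Step 2: every $\hat\theta_k$ is within $r$ of $\theta_k$.}
Fix $k$ and a vector $\delta$ with $\|\delta\|\le r$. By Taylor's formula, for some $\tau\in(0,1)$,
\[
l_k(\theta_k+\delta)-l_k(\theta_k)=s_k'\delta-\tfrac12\,\delta'H_k(\theta_k+\tau\delta)\delta .
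\]
If $\|\x^{(i)}\|\le1/r$, then $|\z_k^{(i)\prime}\delta|\le\sqrt2$ by \eqref{eq:z}. The derivative of $\log v$ is $1-2\sigma\in[-1,1]$. So the weight of such an observation in $H_k(\theta_k+\tau\delta)$ is at least $e^{-\sqrt2}>1/5$ times its weight in $H_k(\theta_k)$.

If $\|\x^{(i)}\|>1/r$, then $\|\z_k^{(i)}\|^2\le2\|\x^{(i)}\|^2$, by \eqref{eq:z} and $K\le1/r^2$. As $v\le1/4$, these observations together contribute at most $T\|\delta\|^2$ to $\delta'H_k(\theta_k)\delta$. Dropping them from $H_k(\theta_k+\tau\delta)$, we obtain
\[
\delta'H_k(\theta_k+\tau\delta)\delta\ge\tfrac15\big(\delta'H_k(\theta_k)\delta-T\|\delta\|^2\big)\ge\frac{c_1n}{10}\|\delta\|^2 .
\]
Therefore
\begin{equation}
\label{eq:local}
l_k(\theta_k+\delta)-l_k(\theta_k)\le\|\delta\|\Big(\|s_k\|-\frac{c_1n}{20}\|\delta\|\Big)
\qquad\text{for }\|\delta\|\le r .
\end{equation}
The right side is negative when $\|\delta\|=r$. By concavity, $l_k(\theta_k+\delta)<l_k(\theta_k)$ whenever $\|\delta\|\ge r$. So $l_k$ attains its maximum, and $\|\hat\theta_k-\theta_k\|<r$.

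\medskip\noindent\emph{Step 3: the mode does not move.}
By \eqref{eq:joint}, Lemma~\ref{lem} and \eqref{eq:z}, every $\y\in\{0,1\}^K$ satisfies
\[
|\hat P(\y|\x)-P(\y|\x)|\le\max_k|\z_k'(\hat\theta_k-\theta_k)|\le r\sqrt{\|\x\|^2+K}.
\]
The right side is nonrandom and tends to $0$. Once it is below $\epsilon/2$, assumption 1 gives $\hat P(\ys|\x)>\hat P(\y|\x)$ for all $\y\ne\ys$. Thus, for large $n$, $\yh=\ys$ on $A_n$. \qed

\subsection{Proof of Corollary \ref{cor1}}
\label{sec:pfcor1}

On $A_n$ take $\delta=\hat\theta_k-\theta_k$ in \eqref{eq:local}. The left side is nonnegative, so $\|\hat\theta_k-\theta_k\|\le20\|s_k\|/(c_1n)$. Squaring, summing over $k$ and using \eqref{eq:score}, we get
\[
E\big(\|\hat\theta-\theta\|^2\,\I[A_n]\big)\le\frac{400K(m+K)}{c_1^2n}.
\]
Both assertions follow from Markov's inequality and $P(A_n)\to1$. \qed

\subsection{Proof of Corollary \ref{cor2}}
\label{sec:pfcor2}

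Now $\alpha:=K^2\log(2K)/n\to0$. Choose $r>0$ with $Kr^2=\sqrt\alpha$. Apart from the bound on $S$, the proof of Theorem~\ref{thm} uses only the property $Kr^2\to0$. It is therefore enough to show that $S=o_P(nr)$.

We use Theorem 2 of \citet{Hoeffding1963} in the following form. If $\xi_1,\ldots,\xi_n$ are independent, have mean zero and lie in intervals of lengths $d_1,\ldots,d_n$, then
\[
P\Big[\Big(\sum_i\xi_i\Big)^2>t\sum_id_i^2\Big]\le2e^{-2t}\qquad\text{for all }t>0 .
\]
Given $\z_k^{(1)},\ldots,\z_k^{(n)}$, the $j$-th coordinate of $s_k$ is such a sum, with $d_i$ the absolute value of the $j$-th coordinate of $\z_k^{(i)}$. There are at most $pK^2$ pairs $(k,j)$. Take $t=\alpha^{-1/4}\log(2K)$. Outside an event of probability at most
\[
2pK^2e^{-2t}\le p\,(2K)^{2-2\alpha^{-1/4}}\to0,
\]
summing over $j$ and using \eqref{eq:z} gives $S^2\le t\sum_i(\|\x^{(i)}\|^2+K)$. This bound has expectation $tn(m+K)$, so $S^2=O_P(tnK)$. Finally, $tnK/(nr)^2=\alpha^{1/4}\to0$. \qed

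\subsection{Auxiliary facts}
\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem}]
For $t\in[0,1]$ put $q_k=\sigma(a_k+t(b_k-a_k))$, and let $\Delta=\max_k|a_k-b_k|$. Since $dq_k/dt=(b_k-a_k)q_k(1-q_k)$ and $0<q_k<1$,
\[
\Big|\frac{d}{dt}\prod_{j=1}^Kq_j\Big|
\le\Delta\sum_{k=1}^K(1-q_k)\prod_{j=1}^Kq_j
\le\Delta\sum_{k=1}^K(1-q_k)\prod_{j<k}q_j
=\Delta\Big(1-\prod_{j=1}^Kq_j\Big)\le\Delta,
\]
where the last sum telescopes. Integrating over $[0,1]$ gives the assertion.
\end{proof}

\end{document}
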